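# How Many Time Slices Does the Implicit Hamilton–Jacobi Formula Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural characteristic flows learn optimal transport (OT) maps from an implicit formula that compares a potential with its initial time slice along straight lines. A bidirectional variant also uses the terminal slice. We ask how many slices are needed before such formulas imply the Hamilton–Jacobi (HJ) equation. For locally Lipschitz potentials on $\mathbb R^d$ with approximately differentiable gradient, the answer is exactly $d+1$. With that many slices, including the two ends, zero loss forces the viscosity solution and the optimal maps, without any monotonicity assumption. With $d$ or fewer, exact solutions are dense among continuous functions, and their end values can be prescribed on any ball. Thus the bidirectional loss is consistent on the line, but in every higher dimension it also vanishes at the most expensive transport map. We further show that one slice suffices, with a linear $L^r$ error bound, when the residual of the equation itself is added.

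## 1 Introduction

Optimal transport seeks the cheapest way to move one probability distribution onto another. For the quadratic cost, the optimal motion follows the straight characteristics of an HJ equation. The *neural characteristic flow* (NCF) of Park et al. (2025) uses this fact to learn both transport maps with one network. Its loss omits the HJ equation. It penalizes instead the implicit formula of Park & Osher (2025), which follows the line with velocity $\nabla u(x,t)$ back to time $0$ and checks the value of $u$ there. In the image experiments, the same line is also checked at the terminal time.

Park et al. prove that a sufficiently regular zero of the loss is optimal if its backward map is a bijection with positive definite Jacobian. Yet they use the same formulas to learn class-conditional maps, including a cyclic shift of digit classes, which is far from globally optimal. This raises the question of how much the formulas themselves enforce. Does checking both ends of the line force the HJ equation? If not, **how many time slices must be checked?**

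**Contributions.** We call a checked time an *anchor*. We prove that $d+1$ anchors force the viscosity solution (Theorem 5.1), while $d$ anchors admit a dense set of exact solutions (Theorem 5.3). Both results hold in one class of potentials, which contains viscosity solutions and the usual neural networks, and neither depends on the spacing of the anchors. For $d\ge2$, it follows that every pair of gradient transport maps between compactly supported densities comes from a zero of the bidirectional loss. We also show that the implicit residual and the physics-informed (PINN) residual, which Park et al. compare as alternatives, control opposite signs of the error. Together they give an error bound with no second-order assumption on the candidate (Theorem 5.5). Table 1 summarizes the results.

| Residuals | Zero loss gives the viscosity solution | Small loss gives small error |
|---|---|---|
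| PINN | No (classical) | No |
| At most $d$ anchors | No (Theorem 5.3) | No |
| At least $d+1$ anchors | Yes (Theorem 5.1) | No (Section 6) |
| One anchor and PINN | Yes | Yes (Theorem 5.5) |

*Table 1: What each set of residuals enforces in dimension $d$.*

## 2 Preliminary

### 2.1 Monge's Optimal Transport Problem

Throughout, $\mu$ and $\nu$ are absolutely continuous probability measures on $\mathbb R^d$ with finite second moments, and
$$W(\mu,\nu)=\inf_{T_\sharp\mu=\nu}\int\tfrac12|x-T(x)|^2\,d\mu .$$
We use Brenier's theorem in the following form (Santambrogio, 2015, Chapter 1). The optimal coupling is unique and is induced by a map. A map pushing $\mu$ to $\nu$ is optimal exactly when it equals $\nabla\phi$ for a convex $\phi$. In that case $\nabla\phi^*$ is optimal from $\nu$ to $\mu$, where $\phi^*$ is the Legendre transform.

For compactly supported measures, $\phi$ can be chosen Lipschitz. Adding half the squared distance to a large ball leaves the map unchanged, makes $\phi-\frac12|x|^2$ Lipschitz, and makes $\phi^*$ finite. We call the result a *normalized Brenier potential*.

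### 2.2 Dynamical Formulation

A *potential* is a locally Lipschitz function $u$ on $\mathbb R^d\times[0,1]$. We write $u_t=u(\cdot,t)$ for a slice and $\nabla$ for the spatial gradient. The HJ equation is $E=0$, where
$$E=\partial_tu+\tfrac12|\nabla u|^2 .$$
For Lipschitz initial data $g$, its viscosity solution is given by the Hopf–Lax formula
$$Q_tg(x)=\inf_y\Big\{g(y)+\frac{|x-y|^2}{2t}\Big\}.$$
This function is Lipschitz in $(x,t)$ and locally semiconcave for $t>0$. Where $Q_tg$ is differentiable, the minimizer is $x-t\nabla Q_tg(x)$ (Cannarsa & Sinestrari, 2004). The maps associated with a potential are
$$T_\mu^\nu[u](x)=x+\nabla u_0(x),\qquad T_\nu^\mu[u](y)=y-\nabla u_1(y).$$

## 3 Related Works

The closest results are those of Park & Osher (2025) and Park et al. (2025). The former show that the Hopf–Lax solution satisfies the implicit formula. Their Theorem 2.1 is worded as the converse, which fails for almost-everywhere solutions (Section 6). The latter prove the conditional consistency result described above, and stability for Gaussian measures and quadratic potentials. Our counterexamples lie outside the hypotheses of those two theorems. To our knowledge, the number of anchors has not been studied.

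Hertrich et al. (2025) and Zhang et al. (2026) construct straight gradient flows that are not optimal. Their losses are evaluated along the transported mass. The identities studied here hold almost everywhere in all of space-time.

The PINN residual alone does not select the viscosity solution; see Esteve-Yagüe et al. (2026) and Jimenez et al. (2026) for recent accounts. Existing remedies use semiconcavity of the approximation (Lin & Tadmor, 2001), a second-order entropy term (Guermond & Popov, 2008), or a monotone discretization (Bokanowski et al., 2026). Theorem 5.5 needs none of these. Its mechanism is weak duality, as in the verification argument of optimal control and the duality-gap bounds of Fan et al. (2023).

Our rigidity proof adapts the classical fact that a line in a $d$-parameter family has at most $d$ focal times. Our existence proof uses the Baire category method for scalar differential inclusions (Bressan & Flores, 1994), in the form developed by Kirchheim (2003) and De Lellis & Székelyhidi (2009). Lemma A.2 is a version of that known method. The new step is to construct slices for which it solves $d$ nonlocal equations at once.

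## 4 Anchored Characteristic Formulas

**Anchors.** For $s\in[0,1]$, define the residual anchored at $s$ by
$$R_s(x,t)=u(x,t)+\frac{s-t}{2}|p|^2-u\big(x+(s-t)p,\,s\big),\qquad p=\nabla u(x,t).\tag{1}$$
The NCF residual is $R_0$. The backward residual in Appendix B.4 of Park et al. (2025) is $R_1$, with its time factor read as the remaining time. Let $\mathcal S\subset[0,1]$ be a finite set containing $0$. We call $u$ an *$\mathcal S$-solution* if $R_s=0$ almost everywhere for every $s\in\mathcal S$.

**Losses.** For an absolutely continuous probability measure $\varrho$, set
$$\mathcal L_{\mathcal S}=\sum_{s\in\mathcal S}\iint R_s^2\,d\varrho\,dt,\qquad \mathcal L_{\rm PINN}=\iint E^2\,d\varrho\,dt,$$
$$\mathcal L_{\rm MMD}={\rm MMD}(T_\mu^\nu[u]_\sharp\mu,\nu)^2+{\rm MMD}(T_\nu^\mu[u]_\sharp\nu,\mu)^2 .$$
The maximum mean discrepancy (MMD) uses the kernel $-|x-y|$. It is a metric on probability measures with finite first moment (Székely & Rizzo, 2013), and we set it to $+\infty$ otherwise. We also consider the residuals at the two end times, sampled on the data:
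$$\mathcal L_{\rm end}=\int R_1(x,0)^2\,d\mu+\int R_0(y,1)^2\,d\nu .$$

**Admissible Potentials.** We say that $u\in\mathcal A$ if almost all of $\mathbb R^d\times(0,1)$ is covered by countably many measurable sets on each of which $\nabla u$ is Lipschitz. Equivalently, $\nabla u$ is approximately differentiable almost everywhere (Federer, 1969, Theorem 3.1.8). This holds when $\nabla u$ has locally bounded variation (Ambrosio et al., 2000, Theorem 3.83), and hence for the viscosity solutions above. It also holds for networks with smooth or ReLU activations.

## 5 Theoretical Analyses

### 5.1 Consistency with $d+1$ Anchors

**Theorem 5.1 (Rigidity).** *Let $|\mathcal S|\ge d+1$ and let $u\in\mathcal A$ be an $\mathcal S$-solution. Then $E=0$ almost everywhere, and $u_t=Q_tu_0$ for all $t\in(0,1]$. If $d=1$, the assumption $u\in\mathcal A$ can be dropped.*

The reason for the count is that, wherever $E\ne0$, each anchor $s$ forces $1/(t-s)$ to be an eigenvalue of the approximate Jacobian of $\nabla u$.

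**Corollary 5.2 (Consistency of loss).** *Suppose that $\{0,1\}\subset\mathcal S$, that $|\mathcal S|\ge d+1$, and that $\varrho$ has a positive density. If $u\in\mathcal A$ and $\mathcal L_{\mathcal S}+\mathcal L_{\rm MMD}=0$, then both maps of $u$ are optimal. Such a $u$ exists whenever $\mu$ and $\nu$ are compactly supported.*

Both proofs are in Appendix A.1.

### 5.2 Flexibility with $d$ Anchors

Let $\bar{\mathcal S}=\mathcal S\cup\{1\}$. We use the classical solution
$$u^{G}(x,t)=\sum_{j=1}^d\frac{j\,x_j^2}{2(1+jt)},$$
which generates the optimal transport between two Gaussians.

**Theorem 5.3 (Flexibility).** *Let $|\mathcal S|\le d$, let $w$ be any compactly supported Lipschitz function on $\mathbb R^d\times[0,1]$, and let $\varepsilon>0$.*

*(a) For every ball $B$ there is an $\mathcal S$-solution $u\in\mathcal A$ with $|u-w|\le\varepsilon$ on $B\times[0,1]$ and $u=w$ on $B\times\bar{\mathcal S}$.*

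*(b) There is an $\mathcal S$-solution in $\mathcal A$ of the form $u=u^G+m(t)+w+\omega$, where $m$ is smooth, $\omega$ is globally Lipschitz, $|\omega|\le\varepsilon$, and $\omega=0$ for $t\in\bar{\mathcal S}$.*

By (a), every continuous function is a locally uniform limit of $\mathcal S$-solutions. Those solutions grow quickly at infinity. Part (b) keeps the growth of the Gaussian case, at the price of an additive function of time, which does not affect the maps. The proof is in Appendix A.2.

**Corollary 5.4 (All gradient maps have zero loss).** *Let $|\mathcal S|\le d$ and let $\mu,\nu$ be compactly supported. Let $\phi,\psi$ be locally Lipschitz, with $(\nabla\phi)_\sharp\mu=\nu$ and $(\nabla\psi)_\sharp\nu=\mu$.*

*(a) There is $u\in\mathcal A$ with $\mathcal L_{\mathcal S}+\mathcal L_{\rm MMD}=0$ whose maps equal $\nabla\phi$ and $\nabla\psi$ on the data. One can require $|\nabla u|\le C(1+|x|)$.*

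*(b) There is $u\in\mathcal A$ with $\mathcal L_{\mathcal S}+\mathcal L_{\rm end}+\mathcal L_{\rm MMD}=0$ whose maps maximize the cost among all couplings of $\mu$ and $\nu$.*

*(c) Let $\varrho$ be compactly supported. In both cases there is a locally uniformly Lipschitz sequence of tanh networks along which the stated loss tends to $0$ and the maps converge to those of $u$ in $L^2(\mu)$ and $L^2(\nu)$.*

This covers the forward NCF loss in every dimension and the bidirectional loss for $d\ge2$. The proof is in Appendix A.3.

### 5.3 Stability with One Anchor and the Equation

Write $f^\pm=\max\{\pm f,0\}$.

**Theorem 5.5 (Stability of loss).** *Let $u$ be any potential.*

*(a) Suppose that $g=u_0$ is Lipschitz and that $g-\frac\Lambda2|x|^2$ is concave, where $\Lambda\ge0$. For $1\le r\le\infty$ and $0<t\le1$,*
$$\|u_t-Q_tg\|_{L^r(\mathbb R^d)}\le\|R_0^-(\cdot,t)\|_{L^r}+\int_0^t\Big(\frac{1+\Lambda t}{1+\Lambda s}\Big)^{d/r}\|E^+(\cdot,s)\|_{L^r}\,ds .\tag{2}$$
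*Without the concavity assumption, (2) holds with the ratio replaced by $t/s$.*

*(b) Let $\varrho$ be uniform on a convex body, and suppose $\mu,\nu\le\kappa\varrho$. With $T=T_\mu^\nu[u]$,*
$$\int\tfrac12|x-T(x)|^2d\mu-W(\mu,\nu)\le\sqrt{\kappa\mathcal L_{\rm PINN}}+\sqrt{\mathcal L_{\rm end}}+\int u_1\,d(T_\sharp\mu-\nu).\tag{3}$$
*If $\mathcal L_{\rm PINN}+\mathcal L_{\rm end}+\mathcal L_{\rm MMD}\to0$ along a locally uniformly Lipschitz sequence, then its maps converge to the optimal maps in $L^2(\mu)$ and $L^2(\nu)$.*

Part (b) concerns the same class of sequences as Corollary 5.4(c), so the PINN term is what excludes those examples. The proof is in Appendix A.4.

### 5.4 Class-Conditional OT

Consider absolutely continuous class distributions $\mu_k,\nu_k$ for $k=1,\dots,K$. Assume that the $\mu_k$ have pairwise disjoint compact supports, and likewise the $\nu_k$. Let $\mathcal L_{\rm class}$ be the average of $\mathcal L_{\rm MMD}$ over the pairs $(\mu_k,\nu_k)$.

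**Corollary 5.6.** *If $|\mathcal S|\le d$, then $\mathcal L_{\mathcal S}+\mathcal L_{\rm class}$ has a zero in $\mathcal A$ that is optimal within every class. It also has a zero that maximizes the cost within every class. If $\mathcal S$ and $\varrho$ are as in Corollary 5.2, every zero in $\mathcal A$ is optimal between the mixtures $\frac1K\sum\mu_k$ and $\frac1K\sum\nu_k$.*

For a cyclic shift $\nu_k=\mu_{k+1}$ with $K\ge2$, the two mixtures coincide and their optimal map is the identity. So the shift has an exact solution with $d$ anchors and none with $d+1$ anchors that include both ends. The freedom that allows NCF to represent such a task also removes any guarantee of optimality within classes.

## 6 Examples

**One Anchor.** The Lipschitz function $u=((t-|x|)^+)^2/(2t)$ has $u_0=0$ and satisfies $u=\frac t2|\nabla u|^2$ for $x\ne0$. It is a $\{0\}$-solution, although the viscosity solution is $0$.

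**Anchors Alone Are Not Stable.** Let $h_n(x)={\rm dist}(x_1,\mathbb Z/n)$ and $u^{(n)}=t/2+\min\{t,h_n\}$. For $t>1/n$ we have $|\nabla u^{(n)}|=1$ almost everywhere, so $|R_s|\le1/(2n)$ for every $s\in[0,1]$. For smaller $t$ we have $|R_s|\le1$. Thus $\mathcal L_{\mathcal S}\to0$ for every $\mathcal S$, while $u^{(n)}\to t/2$ and the initial data are $0$. The PINN loss errs in the opposite direction: the functions $-t/2+\min\{t/2,h_n\}$ have $E=0$ almost everywhere and converge to $-t/2$.

**Reflection of a Cube.** Let $d\ge2$, let $\mathcal S=\{0,1\}$, and let $\mu=\nu=\varrho$ be uniform on $[-1,1]^d$. Corollary 5.4(b) gives a zero of the bidirectional loss whose two maps are $x\mapsto-x$. Its cost is $2d/3$, while the optimal cost is $0$. By (3), this potential has $\mathcal L_{\rm PINN}\ge4d^2/9$.

## 7 Conclusion

In the class $\mathcal A$, the implicit formula implies the HJ equation exactly when it is anchored at more than $d$ times. With fewer anchors it places no restriction on the gradient maps between compactly supported densities. Adding the PINN residual gives both selection and stability.

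These results concern minimizers and minimizing sequences. They do not say which minimizer a training algorithm finds. We leave open whether $d+1$ anchors suffice for all locally Lipschitz potentials when $d\ge2$, and whether fewer suffice when $\nabla u$ has bounded variation.

## Appendix A. Proof

We write $\xi=(x,t)$ for a point of space-time.

### A.1 Proof of Theorem 5.1 and Corollary 5.2

**Lemma A.1.** *Let $\gamma(s)=x+sq$ and $0\le a<b\le1$. If a potential $u$ is differentiable at $(\gamma(s),s)$ for almost every $s\in(a,b)$, then*
$$u_b(\gamma(b))-u_a(\gamma(a))-\frac{b-a}2|q|^2=\int_a^b\Big(E-\frac12|\nabla u-q|^2\Big)(\gamma(s),s)\,ds.\tag{4}$$
*If $E\le0$ almost everywhere, then $u_b(y)-u_a(x)\le\frac{|y-x|^2}{2(b-a)}$ for all $x,y$.*

*Proof.* Identity (4) is the chain rule. For fixed $q$, Fubini's theorem shows that it applies to almost every $x$, with a nonpositive right side when $E\le0$ almost everywhere. Continuity extends the inequality to all $x$. ∎

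*Proof of Theorem 5.1.*

**Step 1. We prove $E=0$ for $u\in\mathcal A$.** Let $Z$ be a measurable set on which $\nabla u$ agrees with a Lipschitz map $p:\mathbb R^{d+1}\to\mathbb R^d$ and $R_s=0$ for all $s\in\mathcal S$. Countably many such sets cover almost every point. Almost every $\xi\in Z$ is a density point of $Z$ at which $u$ and $p$ are differentiable and $t\notin\mathcal S$. Fix such a point.

For $s\in\mathcal S$, put
$$X_s=x+(s-t)p,\qquad U_s=u+\tfrac{s-t}2|p|^2 .$$
At $\xi$ we have
$$dX_s=dx-p\,dt+(s-t)\,dp,\qquad dU_s=p\cdot dx+\big(\partial_tu-\tfrac12|p|^2\big)dt+(s-t)\,p\cdot dp .$$
Therefore
$$dU_s-p\cdot dX_s=E\,dt.\tag{5}$$

On $Z$ we have $U_s=u_s\circ X_s$. Since $\xi$ is a density point, for each $e\in\mathbb R^{d+1}$ there are points $\xi+h_ne+o(h_n)$ in $Z$ with $h_n\downarrow0$. Taking difference quotients gives
$$|dU_s(e)|\le L\,|dX_s(e)|,\tag{6}$$
where $L$ is a local Lipschitz constant of $u_s$. This does not require $u_s$ to be differentiable at $X_s(\xi)$.

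Suppose $E(\xi)\ne0$. The linear map $dX_s:\mathbb R^{d+1}\to\mathbb R^d$ has a nonzero kernel vector $e=(e_x,e_t)$. By (5) and (6), $e_t=0$. Hence $e_x\ne0$ and $(I+(s-t)A)e_x=0$, where $A$ is the spatial Jacobian of $p$ at $\xi$. The $d\times d$ matrix $A$ then has the distinct eigenvalues $1/(t-s)$, $s\in\mathcal S$. There are at least $d+1$ of them, a contradiction.

**Step 2. We prove $E=0$ for any $\mathcal S$-solution when $d=1$.** Fix $s\in\mathcal S\setminus\{0\}$. Put $p=\partial_xu$, $X=x-tp$ and $Y=x+(s-t)p$. Almost everywhere,
$$p=(Y-X)/s,\qquad x=X+tp,\qquad u=u_0(X)+tp^2/2,\tag{7}$$
and $(X,Y)$ lies in the closed set
$$\Gamma=\{(X,Y):u_s(Y)-u_0(X)=(Y-X)^2/(2s)\}.$$
If $\{X,X'\}\times\{Y,Y'\}\subset\Gamma$, the alternating sum of the four equations gives $(X-X')(Y-Y')=0$. So two vertical sections of $\Gamma$ share at most one point, and only countably many have positive length. By Fubini's theorem, $\Gamma$ is a null set.

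Suppose $E\ne0$ on a set of positive measure. By Egorov's theorem, there is a compact set $Z$ of positive measure on which the above relations hold, $|E|\ge\delta>0$, and $u$ is differentiable with a uniform remainder.

For $\xi,\xi'\in Z$, let $\Delta$ denote the increment from $\xi$ to $\xi'$, and set $\ell=|\Delta X|+|\Delta Y|$. With $p$ evaluated at $\xi$, (7) gives
$$\Delta p=O(\ell),\qquad\Delta x=p\,\Delta t+O(\ell),\qquad\Delta u=\tfrac12p^2\Delta t+O(\ell).$$
We also have $\Delta u=p\,\Delta x+\partial_tu\,\Delta t+o(|\Delta\xi|)$. Thus $E\,\Delta t=O(\ell)+o(|\Delta\xi|)$, uniformly on $Z$. It follows that $|\Delta\xi|\le C\ell$ whenever $\xi$ and $\xi'$ are close enough.

Each small piece of $Z$ is therefore a Lipschitz image of a subset of the planar null set $\Gamma$. This contradicts $|Z|>0$.

**Step 3. We identify $u$.** Lemma A.1 gives $u_t\le Q_tu_0$. On a dense set of points, $R_0=0$ provides a locally bounded vector $p$ with $u(x,t)=u_0(x-tp)+\frac t2|p|^2$. By compactness such a vector exists at every point. Hence $u_t\ge Q_tu_0$. ∎

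*Proof of Corollary 5.2.* A zero of the loss is an $\mathcal S$-solution. Apply the argument of Step 3 to $R_1$, at points with $t=0$. Together with Theorem 5.1, this gives
$$u_1(y)=\inf_x\{u_0(x)+\tfrac12|x-y|^2\},\qquad u_0(x)=\sup_y\{u_1(y)-\tfrac12|x-y|^2\}.$$
Thus $\frac12|x|^2+u_0$ and $\frac12|y|^2-u_1$ are suprema of affine functions. Their gradients are the two maps, which have the correct marginals. Brenier's theorem gives optimality.

For existence, let $\phi$ be a normalized Brenier potential. Put $g=\phi-\frac12|x|^2$ and $u_t=Q_tg$, so that $u\in\mathcal A$. For $0<s\le1$, the function $y\mapsto g(y)+|y_0+sq-y|^2/(2s)$ is convex. It is minimized at $y_0$ exactly when $y_0+q\in\partial\phi(y_0)$, a condition independent of $s$.

At a point of differentiability, take $q=\nabla u(x,t)$ and $y_0=x-tq$. Then $y_0$ is a minimizer for $s=t$, hence for all $s$. So $u_s(y_0+sq)=g(y_0)+\frac s2|q|^2$ on $[0,1]$, and every $R_s$ vanishes. The two maps are $\nabla\phi$ and $\nabla\phi^*$. ∎

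### A.2 Proof of Theorem 5.3

For $\sigma\in\{\pm1\}^d$, let $O_\sigma=\{a\in\mathbb R^d:\sigma_ia_i>0\text{ for all }i\}$.

**Lemma A.2.** *Let $V\subset\mathbb R^{d+1}$ be bounded and open, and let $\eta:V\to(0,1]$ be continuous. For each $\sigma$, let $b_\sigma(\xi,z)\in O_\sigma$ be continuous on $\{\xi\in V,\ |z|\le\eta(\xi)\}$, with $|b_\sigma|\le M$. Then there is a $2M$-Lipschitz function $\zeta$ on $\mathbb R^{d+1}$ that vanishes outside $V$, satisfies $|\zeta|\le\eta$ in $V$, and obeys*
$$\nabla\zeta(\xi)\in\{b_\sigma(\xi,\zeta(\xi)):\sigma\in\{\pm1\}^d\}\quad\text{for almost every }\xi\in V.$$

*Proof.* Let $K(\xi,z)$ be the convex hull of the $b_\sigma(\xi,z)$. A point $a$ is interior to $K$ exactly when $\min_{|e|=1}\max_\sigma e\cdot(b_\sigma-a)>0$. Hence
$$\mathcal U=\{(\xi,z,a):\xi\in V,\ |z|<\eta(\xi),\ a\in{\rm int}\,K(\xi,z)\}$$
is open and contains every $(\xi,0,0)$. Define
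$$\mathcal X_0=\{\zeta\in C_c^\infty(V):\ (\xi,\zeta,\nabla\zeta)\in\mathcal U\text{ and }|\partial_t\zeta|<M\text{ on }V\}.$$
Its uniform closure $\mathcal X$ is a nonempty complete metric space of $2M$-Lipschitz functions. Put
$$\delta_\zeta(\xi)=\min_\sigma|\nabla\zeta-b_\sigma(\xi,\zeta)|,\qquad J(\zeta)=\int_V\delta_\zeta^2 .$$

We claim that each $\zeta\in\mathcal X_0$ is a uniform limit of functions $\zeta_n\in\mathcal X_0$ with
$$\liminf_n\|\nabla\zeta_n-\nabla\zeta\|_{L^2}^2\ge c_dJ(\zeta),\qquad c_d>0.\tag{8}$$
Fix $\xi_0$ with $\delta_\zeta(\xi_0)>0$. Write $a=\nabla\zeta(\xi_0)$ as a convex combination $\sum\lambda_\sigma b_\sigma$, with largest weight $\lambda_{\sigma_0}$. Let $2e$ be the longest term in
$$a-b_{\sigma_0}=\sum_\sigma\lambda_\sigma(b_\sigma-b_{\sigma_0}).$$
Then $|e|\ge2^{-d-1}\delta_\zeta(\xi_0)$ and $a\pm2e\in K$. Consequently $a+[-1,1]e\subset{\rm int}\,K$.

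On every sufficiently small closed ball centered at $\xi_0$, we thus have $\delta_\zeta\le2\delta_\zeta(\xi_0)$ and $(\xi,\zeta,\nabla\zeta+he)\in\mathcal U$ for $|h|\le1$. By Vitali's covering theorem, finitely many disjoint balls $B_k$ of this kind, with vectors $e_k$, carry at least half of $J(\zeta)$. Choose $\chi_k\in C_c^\infty(B_k;[0,1])$ with $\int\chi_k^2\ge|B_k|/2$, and set
$$\zeta_n=\zeta+\frac1n\sum_k\chi_k(\xi)\sin(n\,e_k\cdot x).$$
The value and the time derivative change by $O(1/n)$. The spatial gradient changes by $\sum_k\chi_ke_k\cos(n\,e_k\cdot x)+O(1/n)$. By compactness, $\zeta_n\in\mathcal X_0$ for large $n$. The squared norm in (8) tends to $\frac12\sum_k|e_k|^2\int\chi_k^2$, which proves the claim.

By mollification, $\nabla:\mathcal X\to L^2$ is a pointwise limit of continuous maps. Baire's theorem gives a point of continuity $\zeta\in\mathcal X$. Take $\zeta^j\in\mathcal X_0$ converging to $\zeta$. Then $\nabla\zeta^j\to\nabla\zeta$ in $L^2$, so $J(\zeta^j)\to J(\zeta)$. By (8), there are $\hat\zeta^j\to\zeta$ in $\mathcal X$ with
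$$\|\nabla\hat\zeta^j-\nabla\zeta^j\|_{L^2}^2\ge c_dJ(\zeta^j)-1/j .$$
The left side tends to $0$, so $J(\zeta)=0$. ∎

*Proof of Theorem 5.3.* We may assume $\varepsilon\le1$ and, after adding anchors, $\mathcal S=\{s_1,\dots,s_d\}$. Put
$$\tau_i=s_i-t,\qquad G=\mathbb R^d\times([0,1]\setminus\bar{\mathcal S}),\qquad\eta(\xi)=\min\{\varepsilon/3,\ {\rm dist}(t,\bar{\mathcal S})\}.$$

**Step 1. We reduce the problem to $d$ equations in $d$ unknowns.** Extend $w$ constantly in time beyond $[0,1]$. With a standard mollifier $k$ and $\beta(t)=\prod_{s\in\bar{\mathcal S}}(t-s)$, define
$$\tilde w(\xi)=\int w(\xi-\delta\beta(t)\xi')\,k(\xi')\,d\xi'.$$
On $\mathbb R^d\times[0,1]$, this function is Lipschitz and compactly supported. It is smooth on $G$ and equals $w$ for $t\in\bar{\mathcal S}$. Fix $\delta>0$ so that $|\tilde w-w|\le\varepsilon/3$.

Let $\bar u$ be a potential that is smooth on $G$. For $\xi\in G$ and $|z|\le\eta(\xi)$, consider the following system for $p\in\mathbb R^d$:
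$$\bar u(\xi)+z+\tfrac{\tau_i}2|p|^2=\bar u(x+\tau_ip,\,s_i),\qquad i=1,\dots,d.\tag{9}$$
Call an open set $V\subset G$ *good* if, for each $\sigma$, system (9) has a locally Lipschitz solution $p_\sigma(\xi,z)$ over $V$ such that $b_\sigma=p_\sigma-\nabla\bar u$ is bounded and lies in $O_\sigma$.

Suppose every point of $\mathbb R^d\times[0,1]$ has a neighborhood whose intersection with $G$ is good. By compactness, the product of each unit cube with $[0,1]$ splits, up to a null set, into finitely many good open boxes. Apply Lemma A.2 in every box, let $\zeta$ be the sum of the results, and set $u=\bar u+\zeta$.

The function $\zeta$ is locally Lipschitz, and globally so if the $b_\sigma$ have a common bound. Since $|\zeta|\le\eta$, the slices of $u$ and $\bar u$ agree at all times in $\bar{\mathcal S}$. Almost everywhere, $\nabla u=p_\sigma(\xi,\zeta(\xi))$ for some $\sigma$. By (9), $u$ is an $\mathcal S$-solution. Each map $\xi\mapsto p_\sigma(\xi,\zeta(\xi))$ is locally Lipschitz in its box, so $u\in\mathcal A$.

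It remains to choose $\bar u$. We obtain each $p_\sigma$ from the fixed point of a uniform contraction that depends on $(\xi,z)$ in a locally Lipschitz way. The fixed point is then locally Lipschitz as well.

**Step 2. We prove (b).** For $\lambda\ge1$, set
$$m(t)=\frac{\lambda^2}2\sum_{j=1}^d\frac t{1+jt},\qquad\bar u=u^G+m+\tilde w .$$
Write $p=\nabla u^G(\xi)+q$. Direct expansion gives
$$u^G(\xi)+\frac{\tau_i}2|p|^2-u^G(x+\tau_ip,s_i)=\frac{\tau_i}2\sum_j\frac{1+jt}{1+js_i}\,q_j^2,$$
$$m(s_i)-m(t)=\frac{\tau_i\lambda^2}2\sum_jH_{ij}(t),\qquad H_{ij}(t)=\frac1{(1+js_i)(1+jt)} .$$
Substitute $q_j=\sigma_j\lambda\sqrt{1+\alpha_j}/(1+jt)$, with $\alpha\in[-\frac12,\frac12]^d$. Then (9) becomes
$$H(t)\alpha=\frac2{\lambda^2}f(\alpha),\qquad f_i=\frac{\tilde w(x+\tau_ip,s_i)-\tilde w(\xi)-z}{\tau_i}.\tag{10}$$

The matrix $H(t)$ is invertible. Indeed, if $\sum_jc_j/(1+js)$ vanishes at $s_1,\dots,s_d$, then its numerator, of degree less than $d$, vanishes identically. The poles are distinct, so all $c_j$ are zero. By continuity, $H(t)^{-1}$ is bounded on $[0,1]$.

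Let $\tilde w$ be $L$-Lipschitz, and let $C$ denote constants independent of $\lambda,\xi,z$. Each $f_i$ is $L$-Lipschitz in $p$, and hence $C\lambda$-Lipschitz in $\alpha$.

We next bound $f_i$, using $|z|\le|\tau_i|$. If both values of $\tilde w$ in (10) vanish, then $|f_i|\le1$. Otherwise $x$ or $x+\tau_ip$ lies in a fixed ball. Since
$$x_j+\tau_ip_j=\frac{1+js_i}{1+jt}\,x_j+\tau_iq_j,$$
this gives $|x|+|p|\le C\lambda$. Thus $|f_i|\le L(|p|+1)+1\le C\lambda$.

For large $\lambda$, the map $2\lambda^{-2}H^{-1}f$ is therefore a $\frac12$-contraction of $[-\frac12,\frac12]^d$ into itself, for all $\xi\in G$ and $|z|\le\eta$. Moreover, $b_\sigma=q-\nabla\tilde w$ lies in $O_\sigma$ and is bounded by $C\lambda$. So all of $G$ is good, and (b) follows with $\omega=\tilde w-w+\zeta$.

**Step 3. We choose the slices for (a).** Let $\ell_i$ be the Lagrange polynomials with $\ell_i(s_j)=\delta_{ij}$. Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ on $B$. Define
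$$\hat w=\tilde w+(1-\chi(x))\,|x|^3\sum_i\ell_i(t)\sin x_i,\qquad\bar u=\hat w+\tfrac12P(x)^2\theta(t).$$
The smooth function $P\ge1$ is chosen in Step 5, independently of $\theta$. We then choose a smooth $\theta$ that equals $t-s_i$ near each $s_i$, vanishes at $1$, and satisfies $\frac12P^2|\theta|\le\varepsilon/3$ on $B\times[0,1]$. By Step 1, part (a) follows once every point $\xi_0=(x_0,t_0)$ has a neighborhood that is good in $G$.

Outside a fixed ball, $\bar u(y,s_i)=|y|^3\sin y_i$. When $x+\tau_ip$ lies there, the $i$th equation of (9) follows, for any integer $n_i$, from
$$p_i=\Phi_i(p):=\frac{2\pi n_i-x_i}{\tau_i}+\frac1{\tau_i}\arcsin\frac{\bar u(\xi)+z+\tau_i|p|^2/2}{|x+\tau_ip|^3}.\tag{11}$$
If $x$, $\bar u(\xi)$ and $1/\tau_i$ stay bounded and $|p|\to\infty$, the last term is $O(|p|^{-1})$ and its gradient in $p$ is $O(|p|^{-2})$. By choosing $n_i$, the first term at $\xi_0$ can be placed within $\pi/|\tau_i|$ of any given number. It then varies by at most $1$ on a small neighborhood of $\xi_0$.

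**Step 4. We treat $t_0\notin\mathcal S$.** For large $N$, place the first term of each $\Phi_i$ near $2\sigma_iN$. For $\xi$ close to $\xi_0$, the estimates above show that $\Phi$ is a $\frac12$-contraction of
$$\{p:N\le\sigma_ip_i\le3N\text{ for all }i\}$$
into itself. Take $N$ larger than a local bound for $|\nabla\bar u|$. Then $b_\sigma$ is bounded and lies in $O_\sigma$.

**Step 5. We treat $t_0=s_j$.** Put $P_0=P(x_0)$, and let $L$ be a Lipschitz constant of $\hat w$ on $B(x_0,1)\times[0,1]$. We use the box
$$\Pi=\{p:\ P_0/2\le\sigma_jp_j\le2P_0,\quad\sqrt{P_0}\le\sigma_ip_i\le3\sqrt{P_0}\ \text{ for }i\ne j\}.$$
Restrict $\xi$ to a neighborhood of $\xi_0$ on which
$$\theta=-\tau_j,\qquad|P(x)^2-P_0^2|\le1,\qquad|\bar u-\hat w|\le1,\qquad|\nabla\bar u|\le L+1.$$
Shrink it so that $x$ and $x+\tau_j\Pi$ lie in $B(x_0,1)$, and $|\tau_i|\ge|s_i-s_j|/2$ for $i\ne j$.

For $i\ne j$, use (11) with its first term near $2\sigma_i\sqrt{P_0}$. On $\Pi$ we have $\Phi_i=2\sigma_i\sqrt{P_0}+O(1)$, with Lipschitz constant $O(P_0^{-2})$.

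After division by $\tau_j/2$, the $j$th equation of (9) reads
$$|p|^2=P(x)^2+2f(p),\qquad f(p)=\frac{\hat w(x+\tau_jp,s_j)-\hat w(\xi)-z}{\tau_j}.$$
Here $f$ is $L$-Lipschitz on $\Pi$ and $|f|\le L(|p|+1)+1$. The equation follows from
$$p_j=\Phi_j(p):=\sigma_j\Big(P(x)^2+2f(p)-\sum_{i\ne j}p_i^2\Big)^{1/2}.$$
On $\Pi$, the expression under the root is $P_0^2+O(P_0)$, with Lipschitz constant $O(\sqrt{P_0})$. So $\Phi_j=\sigma_jP_0+O(1)$, with Lipschitz constant $O(P_0^{-1/2})$.

The implied constants depend only on $d$, $\mathcal S$, $\hat w$ and an upper bound for $|x_0|$. The functions $P$ and $\theta$ affect only the size of the neighborhood. Hence there is a threshold, locally bounded in $x_0$, such that for $P_0$ above it, $\Phi$ is a $\frac12$-contraction of $\Pi$ into itself and $\min\{\sqrt{P_0},P_0/2\}>L+1$. Choose a smooth $P$ above this threshold for all $j$. Then $b_\sigma$ is bounded and lies in $O_\sigma$, which completes the proof. ∎

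### A.3 Proof of Corollaries 5.4 and 5.6

*Proof of Corollary 5.4.* Let $B$ be an open ball containing both supports. Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ on $B$, and put
$$v=(1-t)\big(\phi-\tfrac12|x|^2\big)+t\big(\tfrac12|x|^2-\psi\big).$$
Part (a) is Theorem 5.3(b) with $w=\chi\,(v-u^G)$.

For (b), let $\phi_-$ be a normalized Brenier potential from $\mu$ to $(-{\rm id})_\sharp\nu$. Take $\phi=-\phi_-$ and $\psi(y)=-\phi_-^*(-y)$. The maps $\nabla\phi$ and $\nabla\psi$ induce the same coupling of $\mu$ and $\nu$. This coupling minimizes $\int x\cdot y$, so it maximizes the cost. By Young's equality, $\phi(x)+\psi(y)=x\cdot y$ almost surely under it.

Apply Theorem 5.3(a) with $w=\chi v$. For almost every coupled pair $(x,y)$,
$$R_1(x,0)=-R_0(y,1)=\phi(x)+\psi(y)-x\cdot y=0 .$$
Hence $\mathcal L_{\rm end}=0$.

For (c), extend $u$ constantly in time and mollify it in space at scale $1/n$. The resulting functions and their spatial gradients are continuous in $(x,t)$. For every $t$, these gradients converge to $\nabla u_t$ almost everywhere. Next mollify in time, changing values and spatial gradients by at most $1/n$ on $\{|x|\le n\}\times[0,1]$.

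One-hidden-layer tanh networks approximate smooth functions in $C^1$ on compact sets (Pinkus, 1999, Theorem 4.1). Choose one within $1/n$ on this cylinder. The networks are locally uniformly Lipschitz and converge locally uniformly to $u$, and their gradients converge almost everywhere on every slice. Dominated convergence gives convergence of the losses and the maps. ∎

*Proof of Corollary 5.6.* Take a normalized Brenier potential $\phi_k$ for each class. Using cutoffs, choose $\phi$ equal to $\phi_k$ near ${\rm supp}\,\mu_k$ and $\psi$ equal to $\phi_k^*$ near ${\rm supp}\,\nu_k$. Corollary 5.4(a), applied to the mixtures, gives the first zero. The cost-maximizing potentials above give the second. Finally, a zero of $\mathcal L_{\rm class}$ is a zero of $\mathcal L_{\rm MMD}$ for the mixtures, so Corollary 5.2 gives the last assertion. ∎

### A.4 Proof of Theorem 5.5

**Step 1. We prove (2).** Testing the Hopf–Lax infimum at $x-t\nabla u(x,t)$ gives
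$$u_t-Q_tg\ge R_0(\cdot,t).\tag{12}$$

For the upper bound, we first recall the semiconcavity constant of $Q_tg$. If $y$ is a minimizer for $x$, use $y\pm e/(1+\Lambda t)$ as competitors for $x\pm e$. This gives
$$Q_tg(x+e)+Q_tg(x-e)-2Q_tg(x)\le\frac\Lambda{1+\Lambda t}|e|^2 .$$
Without the concavity assumption, keeping $y$ fixed gives the constant $1/t$, which corresponds to $\Lambda=\infty$ below.

At points where $Q_tg$ is differentiable, define $\gamma_s(x)=x-(t-s)\nabla Q_tg(x)$ for $0\le s\le t$. Semiconcavity implies
$$\big(\gamma_s(x)-\gamma_s(x')\big)\cdot(x-x')\ge\frac{1+\Lambda s}{1+\Lambda t}\,|x-x'|^2 .$$
For $s>0$, the map $\gamma_s$ thus has a Lipschitz inverse. It pushes Lebesgue measure to a density bounded by $\big(\frac{1+\Lambda t}{1+\Lambda s}\big)^d$.

By Fubini's theorem, (4) applies to the line $s\mapsto\gamma_s(x)$ for almost every $x$. Since $\gamma_0(x)$ is the Hopf–Lax minimizer,
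$$u_t(x)-Q_tg(x)\le\int_0^tE^+(\gamma_s(x),s)\,ds.\tag{13}$$
Inequality (2) follows from (12), (13), Minkowski's inequality and the density bound.

**Step 2. We prove (3).** Let $T^*$ be the optimal map and $\rho_t=((1-t)\,{\rm id}+tT^*)_\sharp\mu$. This interpolation stays in the convex body and preserves a common upper bound on the endpoint densities (McCann, 1997; Santambrogio, 2015, Section 7.3). Hence $\rho_t\le\kappa\varrho$.

In particular, (4) applies along $\mu$-almost every optimal segment. Integrating it and using the Cauchy–Schwarz inequality gives
$$\int u_1\,d\nu-\int u_0\,d\mu-W(\mu,\nu)\le\iint E\,d\rho_t\,dt\le\sqrt{\kappa\mathcal L_{\rm PINN}} .$$
By the definition of $R_1$,
$$\int\tfrac12|x-T(x)|^2d\mu=\int R_1(x,0)\,d\mu+\int u_1\,dT_\sharp\mu-\int u_0\,d\mu .$$
Together these prove (3).

**Step 3. We prove convergence.** Let $T_n$ be the forward maps of the sequence. The measures $(T_n)_\sharp\mu$ are supported in one compact set. Since their MMD to $\nu$ tends to $0$, they converge weakly to $\nu$, and hence in the 1-Wasserstein distance. By the uniform Lipschitz bound, the last term of (3) tends to $0$.

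Every weak limit of $({\rm id},T_n)_\sharp\mu$ is therefore an optimal coupling, and so equals $({\rm id},T^*)_\sharp\mu$. For every continuous map $F$, it follows that $\|T_n-F\|_{L^2(\mu)}\to\|T^*-F\|_{L^2(\mu)}$. Approximating $T^*$ by such maps gives $T_n\to T^*$ in $L^2(\mu)$.

The same argument applied to $-u(x,1-t)$, with $\mu$ and $\nu$ exchanged, treats the backward maps. ∎
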